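\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\TX}{\mathbb{T}\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\NE}{\mathbb{NE}}
\newcommand{\BR}{\mathbb{B}}
\newcommand{\Eq}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Breg}{\mathcal{B}_{-g}}
\newcommand{\fmax}{f_{\max}}
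\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE \bf A Short Stability Proof for Learning With Anticipatory Payoffs: \\ Positivity From Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider a large population whose agents respond to anticipatory payoffs, which depend on both the population state and a smoothed copy of it. Jeng and Martins proved that one function, a potential gap plus a Bregman divergence, certifies global asymptotic stability of the Nash equilibria under every well-behaved learning rule. Their proof builds a counterclockwise (CCW) storage function, determines the sign and the zeros of the two summands, and applies LaSalle's invariance principle. We prove the full theorem without these steps. The payoff vector is the negative partial gradient of their function, so the chain rule gives the dissipation identity directly. Positivity then follows from dissipation, because nothing can be dissipated at a minimizer, and one sublevel set gives both stability and convergence. The argument also proves their general theorem on CCW payoff mechanisms and shows that its positivity hypothesis is redundant.
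\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a population game~\cite{Sandholm2010}, many identical agents switch among finitely many strategies according to a learning rule, and a payoff mechanism rewards each strategy based on how the population is distributed. The rule is seldom known to whoever analyzes or designs the mechanism. Stability guarantees are therefore most useful when they hold for a whole class of rules.

We are concerned with such a guarantee for anticipatory mechanisms, whose payoffs include a correction for the recent trend of the population, in the spirit of~\cite{Shamma2005}. The rules are the well-behaved ones, which move the population in a payoff-improving direction and stop only at best responses.

\subsection{Passivity Approaches and the Proof We Simplify}

For memoryless potential games, Sandholm~\cite{Sandholm2001} showed that the potential is a Lyapunov function common to all these rules. Fox and Shamma~\cite{Fox2013} used passivity to treat mechanisms with memory, under a passivity requirement on the rule. Angeli's counterclockwise dissipativity (CCW)~\cite{Angeli2006} later gave convergence for all well-behaved rules~\cite{Martins2024}, and was applied to first-order payoff modifications in~\cite{Hankins2025}. Jeng and Martins~\cite{Jeng2026} added Lyapunov stability. They gave a general criterion in terms of CCW storage functions~\cite[Theorem~3]{Jeng2026}, and used it to prove their main theorem, on nonlinear anticipatory mechanisms~\cite[Theorem~5]{Jeng2026}.

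Theirs is the only proof of that theorem known to us. In the numbering of~\cite{Jeng2026}, it has five ingredients:
\begin{enumerate}
\item an asymptotic analysis of the smoothing filter under inputs that slow down (Lemma~2);
\item a storage function assembled from two parts, then converted into a Lyapunov function $\cL$ (Lemma~3(b), Theorem~4 and Lemma~1);
\item positivity of a Bregman divergence, by Taylor's formula (Lemma~3(a));
\item the Karush-Kuhn-Tucker description of Nash equilibria, quoted from~\cite{Sandholm2001};
\item a sublevel set argument for stability, and LaSalle's principle for attractivity (Theorem~3).
\end{enumerate}

\subsection{Main Objective, Contributions and Paper Structure}

Our objective is a shorter proof of every assertion of~\cite[Theorem~5]{Jeng2026}, with the same hypotheses and the same $\cL$. It rests on two observations.

First, the payoff vector is $p=-\nabla_x\cL$. Hence, one use of the chain rule replaces ingredient~2.

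Second, the sign of $\cL$ need not be checked. A function that strictly decreases outside the equilibria can attain its minimum only at equilibria. If it is zero on all of them, it is positive everywhere else. This replaces ingredients~3 and~4 with one tangent plane inequality.

Strict decrease also forces every solution into the sublevel set used for stability, so LaSalle's principle is not needed. Ingredient~1 is never used. The resulting proof consists of Lemma~\ref{lem:descent} and the short computation following Theorem~\ref{thm:main}. As a by-product, we obtain~\cite[Theorem~3]{Jeng2026} under weaker hypotheses.

The two theorems and the function $\cL$ are due to~\cite{Jeng2026}, and our tools are classical (see Remarks~\ref{rem:classical} and~\ref{rem:gradient}). Our contribution is the shorter route.

\paragraph*{\bf Paper structure} The model is set up in \S\ref{sec:framework}. We prove the lemma and the general criterion in \S\ref{sec:descent}, and the main theorem in \S\ref{sec:anticipatory}, which depends on the lemma but not on the criterion. Closing comments are in \S\ref{sec:conclusions}.

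\paragraph*{\bf Notation} A prime denotes transposition, $\mathbf{1}$ is the all-ones vector and $\dist$ is Euclidean distance. Partial gradients are written $\nabla_x$ and $\nabla_q$. A function on a compact set is $C^1$ if it is continuously differentiable on a neighborhood of that set.

\section{Framework and Problem Formulation}
\label{sec:framework}

We adopt the setting of~\cite{Jeng2026}. With $n\geq2$ strategies, the population state lies in the simplex $\X:=\{x\in\R^n_{\geq0} \mid \mathbf{1}'x=1\}$. Differences of states lie in $\TX:=\{v\in\R^n \mid \mathbf{1}'v=0\}$. The best responses to $p$ in $\R^n$ and the Nash equilibria of a continuous game $\cF:\X\to\R^n$ are
\begin{align*}
\BR(p)&:=\argmax_{y\in\X}\,p'y,\\
\NE(\cF)&:=\big\{x\in\X \mid x\in\BR\big(\cF(x)\big)\big\}.
\end{align*}

\subsection{Well-Behaved Rules and Evolutionary Dynamics}

A rule is a locally Lipschitz map $\cT:\X\times\R^n\to\R^{n\times n}_{\geq0}$ of switching rates. Its evolutionary dynamics model is
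\begin{equation} \tag{EDM} \label{eq:EDM}
\begin{aligned}
\dot{x}&=\cV(x,p),\\
\cV_i(x,p)&:=\textstyle\sum_{j=1}^n\big(x_j\cT_{ji}(x,p)-x_i\cT_{ij}(x,p)\big),
\end{aligned}
\end{equation}
and its correlation function is $\rho(x,p):=p'\cV(x,p)$.

\begin{definition}[\bf Well-behaved rule] A rule is well-behaved if, on all of $\X\times\R^n$,
\begin{align}
\cV(x,p)\neq0 &\implies \rho(x,p)>0, \tag{PC}\\
\cV(x,p)=0 &\iff x\in\BR(p). \tag{NS}
\end{align}
\end{definition}

For such a rule, $\rho$ is continuous and
\begin{equation} \label{eq:rho}
\rho(x,p)\geq0, \qquad \rho(x,p)=0\iff x\in\BR(p).
\end{equation}

\subsection{Payoff Mechanisms and Closed-Loop Solutions}

A payoff mechanism is a system
\begin{equation} \tag{PM} \label{eq:PM}
\dot{q}=\cG(x,q), \qquad p=\cH(x,q),
\end{equation}
with state in a nonempty compact set $\Q\subset\R^m$, where $\cG$ is locally Lipschitz and $\cH$ is $C^1$ on $\X\times\Q$. The closed loop consists of~\eqref{eq:EDM} and~\eqref{eq:PM}.

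The only result we quote is Nagumo's existence theorem~\cite{Nagumo1942}. It states that if $u$ is a locally Lipschitz vector field on a compact set $\K\subset\R^N$, and $\dist(z+su(z),\K)=o(s)$ as $s\downarrow0$ for each $z$ in $\K$, then $\dot{z}=u(z)$ has a unique solution $z:[0,\infty)\to\K$ from each initial point in $\K$.

Here, $x+s\cV(x,p)\in\X$ for small $s>0$, because $\mathbf{1}'\cV=0$ and $\cV_i\geq0$ when $x_i=0$. Thus, the closed loop has such solutions in $\X\times\Q$ provided that
\begin{equation} \label{eq:tangent}
\dist\big(q+s\cG(x,q),\Q\big)=o(s), \quad (x,q)\in\X\times\Q.
\end{equation}
They are $C^1$ and, having bounded velocity, Lipschitz.

\subsection{Problem Formulation}

Given a game $\cF$ that describes the payoffs at rest, let
\begin{multline} \label{eq:E}
\Eq:=\big\{(x,q)\in\X\times\Q \mid x\in\NE(\cF),\\ \cG(x,q)=0,\ \cH(x,q)=\cF(x)\big\}.
\end{multline}
The task is to show, with a Lyapunov function that does not depend on the rule, that $\Eq$ is globally asymptotically stable. This means that the distance from every solution to $\Eq$ tends to zero and that, for each $\epsilon>0$, all solutions starting close enough to $\Eq$ remain at distance less than $\epsilon$ from it.

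\section{From Dissipation to Positivity and Stability}
\label{sec:descent}

\subsection{A Lyapunov Lemma With No Sign Condition}

In the following lemma, $\cL$ is not assumed to be nonnegative.

\begin{lemma} \label{lem:descent} Consider a system on a nonempty compact set $\K\subset\R^N$, whose solutions are Lipschitz curves $z:[0,\infty)\to\K$, with a solution starting at each point. Let $\cL:\K\to\R$ be $C^1$ and $\cW:\K\to\R_{\geq0}$ be continuous, and suppose that every solution satisfies
\begin{equation} \label{eq:descent}
\tfrac{d}{dt}\cL\big(z(t)\big)\leq-\cW\big(z(t)\big) \quad \text{for almost all } t\geq0.
\end{equation}
If $\cL=0$ on the compact set $Z:=\{z\in\K \mid \cW(z)=0\}$, then $Z$ is nonempty, $\cL>0$ on $\K\setminus Z$, and $Z$ is globally asymptotically stable.
\end{lemma}

\paragraph*{\bf Proof} \emph{Positivity.} If $\cW(z_0)>0$, then~\eqref{eq:descent} and continuity show that $\cL$ drops below $\cL(z_0)$ along a solution from $z_0$. Hence, the minimizers of $\cL$, which exist by compactness, all lie in $Z$. So $Z$ is nonempty, the minimum is $0$, and $\cL>0$ outside $Z$.

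\emph{Stability and attractivity.} Let $\epsilon>0$. As $\cL$ and $\cW$ are both zero on $Z$ and positive elsewhere, compactness gives $c>0$ and then $w>0$ such that, on $\K$,
\begin{align*}
\dist(z,Z)\geq\epsilon &\implies \cL(z)\geq c,\\
\cL(z)\geq c &\implies \cW(z)\geq w.
\end{align*}
The set $\{\cL<c\}$ is a neighborhood in $\K$ of the compact set $Z$, it lies within $\epsilon$ of $Z$, and no solution leaves it. This is stability. Outside that set, $\cL$ decreases at rate at least $w$, so every solution is inside it for all $t\geq(\max_\K\cL)/w$. This is attractivity.~$\square$

\begin{remark}[\bf Classical sources] \label{rem:classical} The second paragraph of the proof is Lyapunov's textbook argument~\cite[Ch.~4]{Khalil2002}, whose stability half also appears in~\cite{Jeng2026}. The first is a familiar observation about gradient systems, for which~\cite{Hale1988} is a standard reference.
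\end{remark}

\subsection{Application to CCW Storage Functions}

Following~\cite{Angeli2006,Jeng2026}, a $C^1$ function $\cS$ and a continuous function $\cD\geq0$ on $\X\times\Q$ form a CCW storage pair if
\begin{equation} \label{eq:storage}
\tfrac{d}{dt}\cS(x,q)\leq x'\dot{p}-\cD(x,q)
\end{equation}
holds almost everywhere along~\eqref{eq:PM}, for all Lipschitz inputs in $\X$ and all initial states in $\Q$.

\begin{theorem}[{\rm cf. \cite[Theorem~3]{Jeng2026}}] \label{thm:general} Suppose that $\cT$ is well-behaved, that~\eqref{eq:PM} keeps $q$ in $\Q$ under every Lipschitz input in $\X$, and that $(\cS,\cD)$ is a CCW storage pair for which:
\begin{itemize}
\item[\textbf{(a)}] $\cG(x,q)=0$ and $\cH(x,q)=\cF(x)$ wherever $\cD(x,q)=0$;
\item[\textbf{(b)}] for some constant $C$, the function $\cL:=\cS-\cH'x+C$ is zero on $\Eq$.
\end{itemize}
Then $\cL>0$ outside $\Eq$, and $\Eq$ is a nonempty, compact and globally asymptotically stable set of equilibria. Moreover, $\dot{x}(t)\to0$ and $\dist(x(t),\NE(\cF))\to0$ along every solution.
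\end{theorem}

\paragraph*{\bf Proof} Invariance of $\Q$ under constant inputs gives~\eqref{eq:tangent}. As in~\cite[Lemma~1]{Jeng2026}, we subtract $\frac{d}{dt}(p'x)=x'\dot{p}+\rho(x,p)$ from~\eqref{eq:storage}, and obtain~\eqref{eq:descent} with $\cW:=\cD+\rho(x,\cH)$. By (a) and~\eqref{eq:rho}, the zero set $Z$ of $\cW$ lies in $\Eq$. Conversely, a point of $\Eq$ is an equilibrium by (NS), and~\eqref{eq:descent} along the constant solution gives $\cW=0$ there. Hence, Lemma~\ref{lem:descent} applies with $Z=\Eq$. The two limits follow because $\cV(x,\cH(x,q))$ and $\dist(x,\NE(\cF))$ are uniformly continuous and vanish on $\Eq$.~$\square$

\begin{remark}[\bf Weaker hypotheses] In~\cite[Theorem~3]{Jeng2026}, positivity of $\cL$ outside $\Eq$ is a hypothesis, whereas here it is a conclusion. The asymptotic condition relating $p$ to $\cF$ in~\cite[Assumption~1.2]{Jeng2026} is not needed either.
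\end{remark}

\section{Anticipatory Action and the Payoff as a Gradient}
\label{sec:anticipatory}

We now derive the main theorem from Lemma~\ref{lem:descent} alone.

\subsection{The Anticipatory Payoff Mechanism}

Take $C^2$ functions $h$ and $g$ on an open convex neighborhood of $\X$, with gradients $H$ and $G$, and a locally Lipschitz $\lambda:\X\times\X\to(0,\infty)$. The mechanism of~\cite{Jeng2026} has $\Q=\X$ and
\begin{equation} \tag{APM} \label{eq:APM}
\dot{q}=\lambda(x,q)(x-q), \qquad p=H(x)-G(q).
\end{equation}
Condition~\eqref{eq:tangent} holds because $q+s\lambda(x,q)(x-q)$ lies between $q$ and $x$ for small $s>0$. Set $f:=h-g$, $\cF:=\nabla f$ and $\fmax:=\max_\X f$. We have $\dot{q}=0$ exactly when $q=x$, in which case $p=\cF(x)$, so~\eqref{eq:E} becomes
\begin{equation*}
\Eq=\{(x,x) \mid x\in\NE(\cF)\}.
\end{equation*}

\begin{assumption}[{\rm see \cite[Assumption~2]{Jeng2026}}] \label{ass:concave} We require that:
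\begin{enumerate}
\item $v'\nabla^2g(q)v<0$ for each $q$ in $\X$ and nonzero $v$ in $\TX$;
\item $f$ is concave on $\X$.
\end{enumerate}
\end{assumption}

\begin{example} The congestion growth toll of~\cite[\S VI]{Jeng2026} has $g=kf$ and $h=(1+k)f$ with $k>0$, so that $p=\cF(x)+k(\cF(x)-\cF(q))$. Assumption~\ref{ass:concave} then asks that $\nabla^2f$ be negative definite on $\TX$ throughout $\X$.
\end{example}

The Lyapunov function and dissipation rate of~\cite{Jeng2026} are
\begin{align}
\cL(x,q)&:=\fmax-f(x)+\Breg(x,q), \label{eq:L}\\
\cD(x,q)&:=-\lambda(x,q)\,(x-q)'\nabla^2g(q)(x-q), \label{eq:D}
\end{align}
where $\Breg(x,q):=g(q)-g(x)+G(q)'(x-q)$ is the Bregman divergence of $-g$. We use nothing about $\Breg$ beyond this formula.

\subsection{The Main Theorem and Its Proof}

\begin{theorem}[{\rm see \cite[Theorem~5]{Jeng2026}}] \label{thm:main} Under Assumption~\ref{ass:concave}, the closed loop of~\eqref{eq:EDM} and~\eqref{eq:APM} has the following properties for every well-behaved rule:
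\begin{itemize}
\item[\textbf{(a)}] $\cL$ is zero on $\Eq$ and positive on the rest of $\X\times\X$;
\item[\textbf{(b)}] $\frac{d}{dt}\cL(x,q)=-\cD(x,q)-\rho(x,p)\leq0$ along all solutions;
\item[\textbf{(c)}] $\Eq$ is nonempty and globally asymptotically stable.
\end{itemize}
When $f$ is strictly concave on $\X$, there is exactly one Nash equilibrium $x^*$, so (c) applies to the point $(x^*,x^*)$.
\end{theorem}

\paragraph*{\bf Proof} Since $f+g=h$, formula~\eqref{eq:L} reads
\begin{equation} \label{eq:Lshort}
\cL(x,q)=\fmax-h(x)+g(q)+G(q)'(x-q),
\end{equation}
and therefore
\begin{equation} \label{eq:gradients}
\nabla_x\cL=-p, \qquad \nabla_q\cL=\nabla^2g(q)(x-q).
\end{equation}
By the chain rule, $\frac{d}{dt}\cL=-\cW$ with $\cW:=\rho+\cD$. Both terms are nonnegative by~\eqref{eq:rho} and Assumption~\ref{ass:concave}.1, which proves (b). They both vanish if and only if $x\in\BR(p)$ and $q=x$, so the zero set of $\cW$ is $\Eq$.

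If $x\in\NE(\cF)$, then concavity gives, for all $y$ in $\X$,
\begin{equation} \label{eq:tangentplane}
f(y)\leq f(x)+\cF(x)'(y-x)\leq f(x),
\end{equation}
so $\cL(x,x)=\fmax-f(x)=0$. Thus $\cL=0$ on $\Eq$, and Lemma~\ref{lem:descent} yields (a) and (c). Finally, $\NE(\cF)$ is nonempty by (c) and consists of maximizers of $f$ by~\eqref{eq:tangentplane}, and a strictly concave $f$ has only one maximizer.~$\square$

\begin{remark}[\bf Related structures] \label{rem:gradient} Identity~\eqref{eq:gradients} lets us run Sandholm's potential game computation~\cite{Sandholm2001} on the pair $(x,q)$. A potential that depends on an auxiliary state, and is improved by the motion of that state, is the idea behind Marden's state based potential games~\cite{Marden2012}. Outputs that are negative gradients of an energy with respect to the input appear in van der Schaft's Hamiltonian description of CCW systems~\cite[Remark~2.3]{Schaft2016}. Up to a constant, \eqref{eq:Lshort} is the linearized upper bound on $-f$ used in difference-of-convex programming~\cite{PhamDinh1997}.
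\end{remark}

\subsection{Further Discussion}

The following consequences are not part of the proof.

\paragraph*{\bf Recovering the storage function} For any Lipschitz input, \eqref{eq:gradients} gives $\frac{d}{dt}\cL=-p'\dot{x}-\cD$ almost everywhere. Hence, $\cS:=\cL+p'x$ satisfies~\eqref{eq:storage} with equality. This is the storage identity of~\cite[Theorem~4]{Jeng2026}. It also explains why storage can be bypassed, since the term $p'x$ added to form $\cS$ is the one subtracted to return to $\cL$.

\paragraph*{\bf Discontinuous and switching rules} Lemma~\ref{lem:descent} requires neither uniqueness of solutions nor invariance of limit sets. Let $r$ be any continuous function with the properties of $\rho$ in~\eqref{eq:rho}. The second paragraph of the proof of the lemma, with $\cW:=r+\cD$, gives stability and attractivity of $\Eq$ for all Lipschitz trajectories in $\X\times\X$ that satisfy~\eqref{eq:APM} and $p'\dot{x}\geq r(x,p)$ almost everywhere. Taking $r(x,p)=\max_ip_i-p'x$ covers the best response dynamics $\dot{x}\in\BR(p)-x$, an extension foreseen in~\cite[Remark~1]{Jeng2026}. Taking the minimum of the correlation functions covers measurable switching among finitely many well-behaved rules.

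\section{Conclusions}
\label{sec:conclusions}

We reduced the stability theorem of Jeng and Martins to two partial gradients, a tangent plane inequality and an elementary compactness lemma. Because the dissipation vanishes only at equilibria, the Lyapunov function has to be evaluated only there, and its positivity elsewhere follows. The same holds for general CCW payoff mechanisms, so applications of their criterion need no global sign estimate.

\begin{thebibliography}{99}

\bibitem{Sandholm2010} W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{Shamma2005} J.~S. Shamma and G.~Arslan, ``Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~3, pp.~312--327, 2005.

\bibitem{Sandholm2001} W.~H. Sandholm, ``Potential games with continuous player sets,'' \emph{J. Econ. Theory}, vol.~97, no.~1, pp.~81--108, 2001.

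\bibitem{Fox2013} M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, no.~4, pp.~561--583, 2013.

\bibitem{Angeli2006} D.~Angeli, ``Systems with counterclockwise input-output dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~7, pp.~1130--1143, 2006.

\bibitem{Martins2024} N.~C. Martins, J.~Cert\'orio, and M.~S. Hankins, ``Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning,'' arXiv preprint, 2024.

\bibitem{Hankins2025} M.~S. Hankins, J.~Cert\'orio, T.~Jeng, and N.~C. Martins, ``Nash equilibrium learning in large populations with first-order payoff modifications,'' arXiv:2504.16222, 2025.

\bibitem{Jeng2026} T.~Jeng and N.~C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086, 2026.

\bibitem{Nagumo1942} M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen,'' \emph{Proc. Phys.-Math. Soc. Japan}, vol.~24, pp.~551--559, 1942.

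\bibitem{Khalil2002} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Hale1988} J.~K. Hale, \emph{Asymptotic Behavior of Dissipative Systems}. American Mathematical Society, 1988.

\bibitem{Marden2012} J.~R. Marden, ``State based potential games,'' \emph{Automatica}, vol.~48, no.~12, pp.~3075--3088, 2012.

\bibitem{Schaft2016} A.~van der Schaft, ``Interconnections of input-output Hamiltonian systems with dissipation,'' arXiv:1603.04019, 2016.

\bibitem{PhamDinh1997} T.~Pham Dinh and H.~A. Le Thi, ``Convex analysis approach to d.c. programming: Theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol.~22, no.~1, pp.~289--355, 1997.

\end{thebibliography}

\end{document}
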